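# A Randomly Shifted Smoothing Inexact Newton Method for $P_0$ Complementarity Problems with Possibly Unbounded Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing inexact Newton method is developed for nonlinear complementarity problems with a continuously differentiable $P_0$ function $F$, without assuming that the solution set is bounded. At each stage $F$ is shifted by a small random vector, and the smoothing parameter is a sufficiently high power of the size of the shift. Any power above $1$ suffices for $C^\infty$ data. With probability one, the outer iterates are bounded if and only if the shifted problems eventually have solutions in a common bounded set, and every accumulation point is a solution. If $F'$ is locally Lipschitz and the shifts are independent, one nonsingular generalized Jacobian at one solution gives global and Q-superlinear convergence with probability one. For a nonempty bounded solution set, no randomness is needed for global convergence. The results do not cover every solvable $P_0$ problem.

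## 1. Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Its solution set $S$ is the zero set of $G(x)=\min\{x,F(x)\}$. Smoothing methods apply Newton's method to differentiable approximations of $G$; see [2] for background.

Wan, Li, and Huang [1] proposed such a method for $P_0$ functions, based on the arctangent smoothing of [3]. Their main result has two parts. If $S$ is nonempty and bounded, the iterates accumulate at solutions [1, Theorem 16]. If, in addition, all generalized Jacobians at an accumulation point are nonsingular, the convergence is superlinear [1, Theorem 17].

Boundedness of $S$ is the standard hypothesis for general $P_0$ problems [4–7]. Zhao and Li [8] work instead with a boundedness condition for a regularized homotopy, and for $P_*$ problems their trajectory is bounded exactly when the problem is solvable. The limiting behavior of Tikhonov trajectories is studied in [9]. Fast convergence to nonisolated solutions is known under error bounds, for monotone problems [10] and for local methods [11].

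In this paper we add to $F$ a random vector $q^j$ of size at most $t_j=2^{-j}$, and we smooth on the finer scale $t_j^p$. No search over starting points and no bound on a solution are used. For a suitable exponent $p$ (Assumption 8), we obtain the following results.

1. With probability one, on every bounded set the outer iterates track the exact solutions of NCP($F+q^j$) (Theorem 10). This yields necessary and sufficient conditions for boundedness and for the existence of an accumulation point (Theorem 12).
2. Let $F$ be real analytic and $q^j=t_ju$. For almost every $u$, the outer iterates converge to a solution if NCP($F+tu$) has solutions in a common bounded set for all small $t>0$. Otherwise they tend to infinity (Theorem 12).
3. Let $F'$ be locally Lipschitz and the shifts independent. The hypotheses "$S$ is bounded and *all* generalized Jacobians are nonsingular" can be replaced by "*one* generalized Jacobian at *one* solution is nonsingular". Global and Q-superlinear convergence then holds with probability one (Theorem 18).

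Under the hypotheses of [1], its two conclusions hold for our algorithm with arbitrary shifts (Theorems 14 and 18(iii)). Section 5 gives a linear problem of order four that our method solves, although the method of [1] and Tikhonov regularization fail on it for natural starting data.

Generic parameters are a familiar device in probability-one homotopy methods [12], where they make the zero curve regular. Here they keep the iterates from escaping to infinity, which requires a quantitative estimate and a separation of the two scales. To our knowledge, the results in items 1–3 are new. Borrowed techniques are credited where they are used.

The paper is organized as follows. Section 2 studies the smoothed shifted problem, and Section 3 states the algorithm. Section 4 proves global and superlinear convergence. Section 5 contains examples, and Section 6 closes with some remarks.

We write $N=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix, $B_R=[-R,R]^n$, and $r(x)=\|G(x)\|$. For $q\in\mathbb R^n$, let $G_q(x)=\min\{x,F(x)+q\}$ and let $S(q)$ be its zero set. Put

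$$Q_R=\{q:\ S(q)\cap B_R\neq\emptyset\},$$

which is a closed set. The empty principal minor of a matrix equals $1$.

## 2. Smoothing the Shifted Problem

**Definition 1.** $F$ is a *$P_0$ function* if for all $x\ne y$ there is an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

Throughout the paper, $F$ is a continuously differentiable $P_0$ function on $\mathbb R^n$. All principal minors of $F'(x)$ are then nonnegative [13].

For $\mu>0$, the smoothing function of [1, 3] is

$$\phi_\mu(a,b)=\frac12\Big(a+b-\frac2\pi(a-b)\arctan\frac{a-b}{\mu}+\frac\mu\pi\ln\Big(1+\frac{(a-b)^2}{\mu^2}\Big)\Big).$$

Let $\Phi_{\mu,q}(x)$ be the vector with components $\phi_\mu(x_i,F_i(x)+q_i)$.

**Proposition 2.** *The partial derivatives of $\phi_\mu$ are positive and have sum $1$. Moreover, $\phi_\mu(a,b)=\min\{a,b\}+e_\mu(|a-b|)$, where*

$$e_\mu(T)=\frac1\pi\int_0^T\arctan\frac\mu\tau\,d\tau,\qquad \frac\mu\pi\ln\Big(1+\frac T\mu\Big)\le e_\mu(T)\le\mu\ln\Big(1+\frac T\mu\Big). \tag{2}$$

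*Proof.* We have $2\phi_\mu(a,b)=a+b-\frac2\pi\int_0^{a-b}\arctan(\tau/\mu)\,d\tau$. This gives the derivatives. It also gives the formula for $e_\mu$, since $\arctan v+\arctan(1/v)=\pi/2$ for $v>0$. The bounds follow by integrating $1/(1+v)\le\arctan(1/v)\le\pi/(1+v)$. ∎

Consequently, for each $R$ there is $C_R$ such that

$$\|\Phi_{\mu,q}(x)-G_q(x)\|\le\sqrt n\,\mu\ln(1+C_R/\mu)\qquad(x\in B_R,\ q\in B_1). \tag{3}$$

The coercivity in the next lemma was stated in [1, Lemma 12]. We give a short proof by the comparison argument of [4].

**Lemma 3.** *For all $\mu>0$ and $q$, the map $\Phi_{\mu,q}$ is a diffeomorphism of $\mathbb R^n$ onto $\mathbb R^n$.*

*Proof.* For a diagonal matrix $D$ and a square matrix $M$, multilinearity gives

$$\det\big(D+(\mathrm{Id}-D)M\big)=\sum_{I\subseteq N}\ \prod_{i\notin I}D_{ii}\prod_{i\in I}(1-D_{ii})\,\det M_{II}. \tag{4}$$

The Jacobian of $\Phi_{\mu,q}$ has this form with $M=F'(x)$ and $0<D_{ii}<1$. Its determinant is therefore positive.

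Next let $\|x^l\|\to\infty$. After passing to a subsequence, $|x^l_i|\to\infty$ for $i$ in a nonempty set $J$, and the other coordinates are bounded. Let $\hat x^l$ be $x^l$ with the coordinates in $J$ set to zero. This sequence is bounded. Along a further subsequence, Definition 1 gives a fixed $i\in J$ with $x_i^l(F_i(x^l)-F_i(\hat x^l))\ge0$ and with $x_i^l$ of constant sign.

Put $a_l=x_i^l$ and $b_l=F_i(x^l)+q_i$. If $a_l\to+\infty$, then $b_l\ge-C$ for some $C$, and by (2)

$$\phi_\mu(a_l,b_l)\ge -C+e_\mu(a_l+C)\to+\infty .$$

If $a_l\to-\infty$, then $b_l\le C$ and

$$\phi_\mu(a_l,b_l)\le a_l+e_\mu(C-a_l)\to-\infty .$$

Thus $\|\Phi_{\mu,q}(x)\|\to\infty$ as $\|x\|\to\infty$. A $C^1$ map of $\mathbb R^n$ with this property and with nonsingular Jacobians is a diffeomorphism onto $\mathbb R^n$, by Hadamard's theorem. ∎

The following is a quantitative form of the connectedness arguments in [14, 15].

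**Lemma 4.** *Let $X$ be compact, $q\in B_1$, and $\delta>0$. Suppose that $\|G_q\|>4\delta$ on $\partial X$ and that $\|G_q(\bar x)\|\le2\delta$ for some $\bar x\in X$. Then:*

*(i) if $\|\Phi_{\mu,q}-G_q\|\le\delta$ on $X$, the set $\Lambda_\mu=\{x\in\mathbb R^n:\|\Phi_{\mu,q}(x)\|\le3\delta\}$ is contained in $X$;*

*(ii) $\emptyset\ne S(q)\subseteq X$.*

*Proof.* By Lemma 3, $\Lambda_\mu$ is homeomorphic to a ball, so it is connected. It contains $\bar x$ and does not meet $\partial X$. This proves (i).

By (3), part (i) applies for all small $\mu$. Hence the zeros of $\Phi_{\mu,q}$ lie in $X$, and their accumulation points as $\mu\to0$ belong to $S(q)$. Conversely, each point of $S(q)$ lies in $\Lambda_\mu\subseteq X$ for all small $\mu$. ∎

## 3. A Smoothing Inexact Newton Algorithm for NCP($F$)

**Algorithm 5.**

*Step 0.* Choose $y^0\in\mathbb R^n$, $p>1$, $\eta\in[0,1)$, $\sigma,\lambda\in(0,1)$, and vectors $u^j\in B_1$. Choose either $\rho_m\equiv1/2$ or $\rho_m=1/(m+2)$. Set $j:=1$.

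*Step 1.* Set $t_j=2^{-j}$, $q^j=t_ju^j$, $\mu_j=t_j^p$, $\Phi_j=\Phi_{\mu_j,q^j}$, and $x:=y^{j-1}$.

*Step 2.* While $\|\Phi_j(x)\|>\mu_j$, find $d$ with

$$\|\Phi_j(x)+\Phi_j'(x)d\|\le\eta\|\Phi_j(x)\|, \tag{5}$$

and set $x:=x+\alpha d$, where $\alpha$ is the largest of $1,\lambda,\lambda^2,\dots$ such that

$$\|\Phi_j(x+\alpha d)\|\le(1-\sigma(1-\eta)\alpha)\|\Phi_j(x)\|. \tag{6}$$

When the loop ends, set $y^j:=x$.

*Step 3 (finishing phase).* Set $w^0=y^j$. For $m=0,1,\dots$, do the following.

(a) If $r(w^m)=0$, stop. Otherwise put $s_m=2^{-m}/j$ and

$$I=\{i:F_i(w^m)\le\sqrt{s_m}\},\qquad J=\{i:w^m_i\le\sqrt{s_m}\}.$$

(b) Let $g$ and $V$ be the value and the Jacobian at $w^m$ of the map $x\mapsto(F_I(x),x_J)$. If $g$ is zero or empty, take $d^m=0$. Otherwise find $d^m$ with

$$\|(V^TV+\|g\|^2\mathrm{Id})d^m+V^Tg\|\le\|g\|^3. \tag{7}$$

(c) Reading $\|d^{-1}\|$ as $1/j$, test whether

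$$\|d^m\|\le\rho_m\|d^{m-1}\|\quad\text{and}\quad r(w^m+d^m)\le s_m. \tag{8}$$

If so, set $w^{m+1}=w^m+d^m$. If not, go to Step 4.

*Step 4.* Set $j:=j+1$ and return to Step 1.

**Remark 6.** We call the $y^j$ the *outer iterates*. Step 3 does not change them, and the *basic version* of the algorithm omits this step. Two rules for the shifts will be used.

- *Fixed rule:* $u^j\equiv u$, where $u$ is uniformly distributed on $B_1$.
- *Resampling rule:* the $u^j$ are independent and uniformly distributed on $B_1$.

Step 2 is the backtracking inexact Newton method of [16]. Step 3 combines active set identification [17, 18] with a Levenberg–Marquardt step [19], as is done for monotone problems in [10].

**Theorem 7.** *Step 2 is well defined and ends after finitely many iterations, whether or not (1) is solvable.*

*Proof.* By Lemma 3, (5) is solvable and the level set $\{x:\|\Phi_j(x)\|\le\|\Phi_j(y^{j-1})\|\}$ is compact. On this set, (5) implies $\|d\|\le C\|\Phi_j(x)\|$. Since $\Phi_j'$ is uniformly continuous on bounded sets,

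$$\|\Phi_j(x+\alpha d)\|\le\big(1-(1-\eta)\alpha+o(\alpha)\big)\|\Phi_j(x)\|$$

uniformly in $x$ and $d$. The step sizes are therefore bounded away from zero, and $\|\Phi_j(x)\|$ decreases geometrically. ∎

## 4. Convergence

We first treat the basic version. The only property of the outer iterates used in Theorems 10 and 12 is $\|\Phi_j(y^j)\|\le\mu_j$. In particular, the exceptional null sets do not depend on $y^0$ or on how (5) is solved.

**Assumption 8.** Either $p>n$, or $F\in C^k$ for some $k\ge n$ and $p>k/(k-n+1)$.

For $F\in C^\infty$, every $p>1$ satisfies this assumption.

The next lemma shows that few shifts admit an approximate solution on a given coordinate hyperplane. Its second estimate uses Yomdin's technique of piecewise Taylor approximation [20] and the following result [21, Theorem 1.1]. Let $Z\subset\mathbb R^n$ be the zero set of a nonzero polynomial of degree at most $D$, and let $q$ be uniformly distributed in a ball of radius $\varrho$. Then

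$$\mathbb P(\operatorname{dist}(q,Z)\le\varepsilon)\le\frac{16nD\varepsilon}{\varrho}\Big(1+\frac{(4D+1)\varepsilon}{\varrho}\Big)^{n-1}. \tag{9}$$

**Lemma 9.** *Let $R\ge1$, $0<\delta\le t\le1$, $|c|>\delta$, and $i\in N$. Consider the compact set*

$$E=\{q\in B_t:\ \|G_q(x)\|\le\delta\text{ for some }x\in B_R\text{ with }x_i=c\}.$$

*If $q$ is uniformly distributed on $B_t$, then $\mathbb P(q\in E)\le C\delta t^{-n}$. If $F\in C^k$, then also $\mathbb P(q\in E)\le C\delta^{1-(n-1)/k}t^{-1}$. The constants are independent of $\delta$, $t$, $c$, and $i$.*

*Proof.* The set $E$ is empty unless $\delta<c\le R$. Let $q\in E$, with corresponding point $x$, and put $I=\{l:F_l(x)+q_l\le x_l\}$. Then $|F_l(x)+q_l|\le\delta$ for $l\in I$, and $|x_l|\le\delta$ for $l\notin I$. In particular $i\in I$.

For $v\in K=[-R,R]^{N\setminus\{i\}}$, let $\xi(v)$ have coordinates $\xi_i=c$, $\xi_l=v_l$ for $l\in I\setminus\{i\}$, and $\xi_l=0$ for $l\notin I$. Define $\gamma_I:K\to\mathbb R^n$ by

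$$\gamma_{I,l}(v)=-F_l(\xi(v))\quad(l\in I),\qquad\gamma_{I,l}(v)=v_l\quad(l\notin I).$$

Take $v_l=x_l$ for $l\in I\setminus\{i\}$ and $v_l=q_l$ for $l\notin I$. Then $\|\xi(v)-x\|\le\delta$, and so $\|q-\gamma_I(v)\|\le C\delta$. Thus $E$ lies within distance $C\delta$ of at most $2^n$ sets $\gamma_I(K)$. Each $\gamma_I$ is as smooth as $F$, with derivative bounds independent of $c$.

Split $K$ into $O(\delta^{-(n-1)})$ cubes of side at most $\delta$. This covers $E$ by $O(\delta^{-(n-1)})$ balls of radius $O(\delta)$. Hence $E$ has volume $O(\delta)$, which is the first estimate.

If $F\in C^k$, split $K$ into $O(\delta^{-(n-1)/k})$ cubes of side at most $\delta^{1/k}$. On each cube, $\gamma_I$ differs by $O(\delta)$ from a polynomial map $P$ of degree less than $k$ in $n-1$ variables. Fix $D=D(n,k)$ with

$$\binom{D+n}{n}>\binom{kD+n-1}{n-1}.$$

By counting dimensions, some nonzero polynomial of degree at most $D$ vanishes on the image of $P$. Apply (9) with $\varrho=\sqrt n\,t$ and $\varepsilon=O(\delta)$. Each cube contributes probability $O(\delta/t)$, and summing gives the second estimate. ∎

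**Theorem 10.** *Let Assumption 8 hold and let each $u^j$ be uniformly distributed on $B_1$. Independence is not required. There is $\kappa\in(0,1)$ for which the following holds with probability one. For every $R$ and all sufficiently large $j$, if $y^j\in B_R$ or $q^j\in Q_R$, then*

$$S(q^j)\neq\emptyset\quad\text{and}\quad\|y^j-x\|_\infty\le t_j^\kappa\ \text{ for all }x\in S(q^j). \tag{10}$$

*Proof.* It suffices to treat one positive integer $R$ at a time. Choose $p'\in(1,p)$ that still satisfies Assumption 8, and put $\delta_j=t_j^{p'}$. By (3), for large $j$,

$$\mu_j\le\delta_j,\qquad\|\Phi_j-G_{q^j}\|\le\delta_j\ \text{ on }B_{R+1}. \tag{11}$$

Choose $\kappa\in(0,1)$ with $2\kappa\le p'-n$ in the first case of Assumption 8, and with $2\kappa\le p'(k-n+1)/k-1$ in the second. Put $h_j=t_j^\kappa$.

Let $\Gamma_j$ be the union of the hyperplanes $x_i=(l+\frac12)h_j$, where $i\in N$ and $l\in\mathbb Z$. Only $O(1/h_j)$ of them meet $B_{R+1}$. For large $j$ we have $4\delta_j\le t_j$ and $4\delta_j<h_j/2$. Lemma 9, with $\delta=4\delta_j$, therefore gives

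$$\mathbb P\big(\|G_{q^j}(x)\|\le4\delta_j\text{ for some }x\in\Gamma_j\cap B_{R+1}\big)=O(t_j^{2\kappa}/h_j)=O(t_j^\kappa).$$

These probabilities are summable. By the Borel–Cantelli lemma, almost surely, for all large $j$,

$$\|G_{q^j}\|>4\delta_j\quad\text{on }\Gamma_j\cap B_{R+1}. \tag{12}$$

Take $j$ satisfying (11) and (12). If $y^j\in B_R$, let $\bar x=y^j$. Otherwise let $\bar x\in S(q^j)\cap B_R$. In both cases $\|G_{q^j}(\bar x)\|\le2\delta_j$.

Let $X$ be a closed cube of the grid $\Gamma_j$ that contains $\bar x$. It has side $h_j$, lies in $B_{R+1}$, and has boundary in $\Gamma_j$. Lemma 4 gives $y^j\in X$ and $\emptyset\neq S(q^j)\subseteq X$. This is (10). ∎

**Definition 11.** NCP($F$) is *persistently solvable along $u$* if there are $R$ and $\bar t>0$ such that $tu\in Q_R$ for all $t\in(0,\bar t]$.

This condition asks only for existence of solutions, and only along one ray. It is weaker than the stability studied in [14], which for $P_0$ problems amounts to boundedness of $S$.

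**Theorem 12.** *Let Assumption 8 hold, and let $\{y^j\}$ be generated by the basic version of Algorithm 5.*

*(i) Along every bounded subsequence, $r(y^j)=O(t_j)$. Hence every accumulation point solves (1).*

*(ii) Use the fixed rule. For almost every $u$, the sequence $\{y^j\}$ is bounded if and only if there is $R$ such that $t_ju\in Q_R$ for all large $j$. In particular, for almost every $u$ along which NCP($F$) is persistently solvable, $\{y^j\}$ is bounded and $\operatorname{dist}(y^j,S)\to0$.*

*(iii) Use the fixed rule, and let $F$ be real analytic. For almost every $u$, the following alternative holds. If NCP($F$) is persistently solvable along $u$, then $\|y^j-x^*\|=O(t_j^{\kappa'})$ for some $x^*\in S$ and $\kappa'>0$. Otherwise $\|y^j\|\to\infty$.*

*(iv) Use the resampling rule. Then $\{y^j\}$ has an accumulation point with probability one if*

$$\int_{Q_R\cap B_1}\frac{dq}{\|q\|^n}=\infty\quad\text{for some }R, \tag{13}$$

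*and $\|y^j\|\to\infty$ with probability one otherwise.*

*Proof.* (i) By (3), $r(y^j)\le\mu_j+O(jt_j^p)+\|q^j\|=O(t_j)$ on bounded subsequences.

(ii) By Theorem 10, almost surely, for each $R$ and all large $j$,

$$y^j\in B_R\ \Rightarrow\ q^j\in Q_{R+1},\qquad q^j\in Q_R\ \Rightarrow\ y^j\in B_{R+1}. \tag{14}$$

Together with (i), this proves (ii).

(iii) Suppose that $\|y^j\|$ does not tend to infinity. By (14), there is $R$ with $t_ju\in Q_R$ for infinitely many $j$. The set

$$\{(t,x):0<t\le1,\ x\in S(tu)\cap B_R\}$$

is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three standard properties of this structure [22]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of nonempty sets have definable selections. A bounded definable curve $x(t)$ has a limit $x^*$ as $t\downarrow0$, with $\|x(t)-x^*\|=O(t^\nu)$ for some $\nu>0$.

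By the first property, $tu\in Q_R$ for all small $t>0$, so NCP($F$) is persistently solvable along $u$. By the other two, there is a selection $x(t)\in S(tu)\cap B_R$ with $\|x(t)-x^*\|=O(t^\nu)$, and $x^*\in S$ by continuity. Now (10) gives the stated rate with $\kappa'=\min\{\kappa,\nu\}$. Conversely, persistent solvability makes $\{y^j\}$ bounded, by (ii).

(iv) We have

$$\sum_j\mathbb P(q^j\in Q_R)=2^{-n}\int_{Q_R}\ \sum_{j:\,t_j\ge\|q\|_\infty}t_j^{-n}\,dq .$$

For $q\neq0$ in $B_{1/2}$, the inner sum lies between $(2\|q\|_\infty)^{-n}$ and $2\|q\|_\infty^{-n}$. Outside $B_{1/2}$ it vanishes. So the series diverges exactly when the integral in (13) does. Apply the two Borel–Cantelli lemmas for each integer $R$, and then use (14). ∎

Condition (13) holds whenever NCP($F$) is persistently solvable along a set of directions of positive measure. Under the resampling rule, these directions need not be known.

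Several familiar classes of problems are persistently solvable. Recall that $F$ is a *$P_*$ function* if there is $\nu\ge0$ such that

$$\sum_i\Delta_i+\nu\sum_i\max\{\Delta_i,0\}\ge0,\qquad\Delta_i=(x_i-y_i)(F_i(x)-F_i(y)),$$

for all $x$ and $y$. It is a *$Z$ function* if each $F_i$ is nonincreasing in $x_l$ for $l\ne i$.

**Proposition 13.** *Let $S\neq\emptyset$. If $F$ is a $P_*$ function, a pseudomonotone function, or a $Z$ function, then NCP($F$) is persistently solvable along every $u>0$.*

*Proof.* Fix $x^*\in S$ and $t>0$. Take $R>\|x^*\|_\infty$, and let $x$ solve the variational inequality for $F+tu$ on $[0,R]^n$. Such an $x$ exists by compactness. For each $i$ we have $(x_i-x_i^*)(F_i(x)+tu_i)\le0$ and $(x_i-x^*_i)F_i(x^*)\ge0$. With $y=x^*$, this gives

$$\Delta_i\le-tu_i(x_i-x_i^*)\le tu_ix_i^*.$$

For a $P_*$ function it follows that $u^Tx\le(1+\nu)u^Tx^*$. For a pseudomonotone function, $F(x)^T(x-x^*)\ge0$, and so $u^Tx\le u^Tx^*$. In both cases a large $R$, independent of $t$, makes the upper bounds inactive. Then $x\in S(tu)$.

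For a $Z$ function, solve the variational inequality on $\{0\le x\le x^*\}$ instead. If $x_i=x_i^*$, then $F_i(x)+tu_i\ge F_i(x^*)\ge0$. So again $x\in S(tu)$. ∎

Under the hypothesis of [1, Theorem 16], neither randomness nor Assumption 8 is needed.

**Theorem 14.** *Let $S$ be nonempty and bounded. For every $p>1$ and every choice of $u^j\in B_1$, all iterates of the basic version, including those inside Step 2, form a bounded sequence whose distance to $S$ tends to zero.*

*Proof.* Fix $\varepsilon>0$. Put $X=\{x:\operatorname{dist}(x,S)\le\varepsilon\}$ and $5\delta=\min_{\partial X}r>0$. For large $j$ we have $\|q^j\|<\delta$, and $\|\Phi_j-G_{q^j}\|\le\delta$ on $X$. Lemma 4, with $\bar x\in S$, gives $\{\|\Phi_j\|\le3\delta\}\subseteq X$.

Hence $y^j\in X$ for large $j$. It follows that $r(y^j)\to0$ and $\|\Phi_j(y^{j-1})\|\to0$. Since Step 2 decreases $\|\Phi_j\|$, all of its iterates lie in $X$ for large $j$. As $\varepsilon$ is arbitrary, the result follows. ∎

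We now restore Step 3. For $x^*\in S$, put

$$I^*=\{i:F_i(x^*)=0\},\qquad J^*=\{i:x_i^*=0\},\qquad G^*(x)=(F_{I^*}(x),x_{J^*}).$$

Near $x^*$ we have $r(x)\le\|G^*(x)\|$.

**Definition 15.** A solution $x^*$ is *accessible* if one of the following holds.

(L1) $(G^*)'(x^*)$ has full column rank.

(L2) $F'$ is locally Lipschitz, and $\operatorname{dist}(x,(G^*)^{-1}(0))\le c\|G^*(x)\|$ near $x^*$ for some $c$.

If $F$ is affine, then so is $G^*$, and every solution satisfies (L2). The next lemma is a version of the estimate in [19].

**Lemma 16.** *Let $x^*$ be accessible. There are a constant $C$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds. If $w$ is near $x^*$, $g=G^*(w)\ne0$, $V=(G^*)'(w)$, and $d$ satisfies (7), then*

$$C^{-1}\|g\|\le\|d\|\le C\|g\|,\qquad\|G^*(w+d)\|\le\omega(\|g\|)\|g\|. \tag{15}$$

*If $F'$ is locally Lipschitz, $\omega$ can be taken linear.*

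*Proof.* Let $\omega_0$ be a modulus of continuity of $(G^*)'$ near $x^*$, linear in the Lipschitz case. Under (L1) or (L2), there is $\bar d$ with $G^*(w+\bar d)=0$ and $\|\bar d\|\le c\|g\|$. Then $\|g+V\bar d\|\le c\,\omega_0(c\|g\|)\|g\|$.

Put $\psi(d)=\|g+Vd\|^2+\|g\|^2\|d\|^2$. Since $V^TV+\|g\|^2\mathrm{Id}\succeq\|g\|^2\mathrm{Id}$, (7) implies $\psi(d)\le\min\psi+\|g\|^4$. Comparing with $\bar d$, we get

$$\psi(d)^{1/2}\le\omega_1(\|g\|)\|g\|,\qquad\omega_1(\tau)=c\,\omega_0(c\tau)+(c+1)\tau .$$

For $w$ near $x^*$ this gives $\frac12\|g\|\le\|Vd\|\le\frac32\|g\|$. The lower bound on $\|d\|$ follows, and so does the upper bound under (L1). Under (L2), use $\|d\|\le\psi(d)^{1/2}/\|g\|=O(\|g\|)$. Finally,

$$\|G^*(w+d)\|\le\|g+Vd\|+\omega_0(\|d\|)\|d\|,$$

which gives the last estimate. ∎

**Lemma 17.** *(i) Suppose that $\rho_m\equiv1/2$ or that $F'$ is locally Lipschitz. Let $x^*$ be accessible. Then the algorithm cannot generate infinitely many outer iterates with $j\|y^j-x^*\|\to0$ along a subsequence.*

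*(ii) If a finishing phase is infinite, then $\{w^m\}$ converges to a solution. The convergence is Q-superlinear if $\rho_m\to0$ or if the limit is accessible. It is Q-quadratic if the limit is accessible and $F'$ is locally Lipschitz.*

*Proof.* If $w^m$ is near a solution $x^*$, $s_m$ is small, and $\|G^*(w^m)\|\le\sqrt{s_m}$, then Step 3(a) selects $I=I^*$ and $J=J^*$. We use this in both parts, and write $g^m=G^*(w^m)$.

(i) Suppose that such a subsequence exists, and take a large $j$ in it. Then $j\|g^0\|$ is as small as we please. We show by induction that, unless the algorithm stops, every test (8) is passed and

$$\|g^m\|\le2^{-m}\|g^0\|,\qquad\|w^m-y^j\|\le2C(1-2^{-m})\|g^0\|. \tag{16}$$

Assume (16) for $m$. Then $w^m$ is near $x^*$ and $\|g^m\|\le s_m\le\sqrt{s_m}$, so the sets $I^*$ and $J^*$ are selected. If $g^m=0$, then $r(w^m)=0$ and the algorithm stops. Otherwise (15) gives (16) for $m+1$, and $r(w^m+d^m)\le s_m$.

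It remains to check the first inequality in (8). We have $\|d^0\|\le C\|g^0\|\le1/(2j)$. For $m\ge1$,

$$\|d^m\|\le C^2\omega(\|g^{m-1}\|)\,\|d^{m-1}\|\le C^2\omega(2^{1-m}\|g^0\|)\,\|d^{m-1}\|. \tag{17}$$

For small $\|g^0\|$, the last factor $C^2\omega(2^{1-m}\|g^0\|)$ is at most $1/2$ for all $m$. If $\omega$ is linear, it is also at most $1/(m+2)$. So Step 4 is not reached at stage $j$, a contradiction.

(ii) By (8), $\|d^m\|\le s_m/2$. Hence $w^m$ converges to some $x^*$, with $\|w^m-x^*\|\le s_m$ and $r(x^*)=0$. No $d^m$ vanishes, since otherwise $w^m=x^*$ and the algorithm would have stopped.

If $\|d^{m+1}\|/\|d^m\|\to0$, then $\|w^m-x^*\|/\|d^m\|\to1$, and the convergence is Q-superlinear. This is the case when $\rho_m\to0$.

If $x^*$ is accessible, then $\|g^m\|=O(s_m)$, so $I^*$ and $J^*$ are selected for large $m$. Now (15) gives $\|d^{m+1}\|\le C^2\omega(C\|d^m\|)\|d^m\|$, which proves the remaining claims. ∎

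**Theorem 18.** *In each of the following cases, Algorithm 5 either stops at a solution or, after finitely many iterations, stays in Step 3 and converges Q-superlinearly to a solution. The starting point is arbitrary.*

*(i) $F'$ is locally Lipschitz, Assumption 8 holds, $\rho_m=1/(m+2)$, and the resampling rule is used. There are $x^*\in S$ and $I\subseteq N$ with*

$$\{i:x_i^*>0\}\subseteq I\subseteq\{i:F_i(x^*)=0\},\qquad\det F'(x^*)_{II}\ne0. \tag{18}$$

*Such a set $I$ exists if at least one element of the Clarke generalized Jacobian $\partial G(x^*)$ is nonsingular. The conclusion holds with probability one.*

*(ii) $F$ is real analytic, every solution is accessible (for example, $F$ is affine), and the fixed rule is used. The conclusion holds, with a Q-quadratic rate, for almost every $u$ along which NCP($F$) is persistently solvable.*

*(iii) $\rho_m\equiv1/2$, and some $x^*\in S$ satisfies $\|x-x^*\|\le c\,r(x)$ for $x$ near $x^*$. The conclusion holds for all $u^j\in B_1$. The rate is Q-quadratic if $F'$ is locally Lipschitz.*

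*Proof.* In each case we assume that infinitely many outer iterates are generated and contradict Lemma 17(i). The conclusion then follows from Theorem 7 and Lemma 17(ii).

(i) Every element of $\partial G(x^*)$ has the form $D+(\mathrm{Id}-D)F'(x^*)$ with $D$ diagonal. Here $D_{ii}=0$ if $x_i^*>0$, and $D_{ii}=1$ if $F_i(x^*)>0$. If one such matrix is nonsingular, some term of (4) is nonzero, and its index set satisfies (18).

Assume (18). The matrix $(G^*)'(x^*)$ contains the rows $F'_i(x^*)$ for $i\in I$ and the unit rows for $i\notin I$. So (L1) holds.

Let $P$ be the coordinate projection onto $I$, and define

$$\Theta(z)=F(x^*)+(\mathrm{Id}-P)z-F(x^*+Pz).$$

For $z\ge0$, the vector $x^*+Pz$ is nonnegative and vanishes off $I$. The vector

$$F(x^*+Pz)+\Theta(z)=F(x^*)+(\mathrm{Id}-P)z$$

is nonnegative and vanishes on $I$. Hence $x^*+Pz\in S(\Theta(z))$.

We have $\Theta(0)=0$, and $\Theta'(0)$ is block triangular with diagonal blocks $-F'(x^*)_{II}$ and $\mathrm{Id}$. So $\Theta$ has a local inverse, and

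$$\Theta^{-1}(tu)=t\,\Theta'(0)^{-1}u+o(t)$$

uniformly for $u\in B_1$. Choose a closed ball $W\subset B_1$ of positive radius on which $\Theta'(0)^{-1}u>0$. For $u\in W$ and all small $t$, uniformly in $u$, the set $S(tu)$ then contains a point within distance $O(t)$ of $x^*$.

With probability one, $u^j\in W$ for infinitely many $j$. Along these indices Theorem 10 gives $\|y^j-x^*\|=O(t_j^\kappa)$. This is the required contradiction.

(ii) Assumption 8 holds because $F\in C^\infty$ and $p>1$. Theorem 12(iii) gives $\|y^j-x^*\|=O(t_j^{\kappa'})$ for an accessible solution $x^*$, which is the required contradiction.

(iii) The solution $x^*$ is isolated. Lemma 4, with $q=0$ and a small cube around $x^*$, gives $S=\{x^*\}$. If $(G^*)'(x^*)d=0$, then $r(x^*+\tau d)=o(\tau)$, which forces $d=0$. So (L1) holds. By Theorem 14, $y^j\to x^*$. As in Theorem 12(i), $\|y^j-x^*\|\le c\,r(y^j)=O(t_j)$, which is the required contradiction. The limit of the infinite phase must be $x^*$, so it is accessible. ∎

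**Remark 19.** The nonsingularity hypothesis of [1, Theorem 17] is stated for a map of $(\mu,x)$. By (2), that map is in general not Lipschitz at $\mu=0$, so we read the hypothesis as nonsingularity of all elements of $\partial G(x^*)$. This implies the error bound in case (iii) [23], and hence uniqueness of the solution. Case (i) allows $S$ to be unbounded and disconnected, and it assumes no error bound for $r$.

## 5. Examples

**Problem 1.** Let $n=4$ and

$$F(x)=\begin{pmatrix}x_1+x_2-1\\ x_1+x_2-1\\ x_3-x_1+x_2\\ 2x_3-x_1+x_2-\frac12\end{pmatrix}.$$

The Jacobian is block triangular with positive semidefinite diagonal blocks, so $F$ is a $P_0$ function. The solutions are the points $x\ge0$ with

$$x_1+x_2=1,\qquad x_3=(x_1-x_2)_+,\qquad|x_1-x_2|\ge\tfrac12,\qquad x_4\big(|x_1-x_2|-\tfrac12\big)=0 .$$

Thus $S$ has two components, both unbounded, and no solution is isolated.

*Algorithm 5 succeeds.* Let $q\in B_{1/20}$. Take $(x_1,x_2)=(1-q_1,0)$ if $q_1\le q_2$, and $(x_1,x_2)=(0,1-q_2)$ otherwise. Put $x_3=(x_1-x_2-q_3)_+$ and $x_4=0$. Then

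$$F_4(x)+q_4=|x_1-x_2-q_3|-q_3-\tfrac12+q_4>0,$$

so $x\in S(q)\cap B_2$. The problem is persistently solvable along every direction, and Theorem 18(ii) applies for almost every $u$. Condition (18) also holds, at $x^*=(1,0,1,0)$ with $I=\{1,3\}$.

*The algorithm of [1] fails whenever $x_1^0=x_2^0$.* The rows of its Newton equation for $(\mu,x_1,x_2)$ form a closed nonsingular system that is symmetric in $x_1$ and $x_2$. So $x_1=x_2$ at every iterate. At such points $G_3=x_3$ and $G_4\le2x_3-\frac12$, and therefore $r\ge1/6$. The same argument applies to the basic version of Algorithm 5 when $u_1=u_2$ and $y_1^0=y_2^0$ and (5) is solved exactly. Hence the exceptional null set in Theorem 12 cannot be removed.

*Tikhonov regularization fails for an open set of centers.* Consider the NCP for $F(x)+\varepsilon(x-c)$ with $|c_1-c_2|<\frac12$. For small $\varepsilon$, its unique solution has $x_1,x_2>0$ and $x_1-x_2=c_1-c_2$. As $\varepsilon\to0$, we get $x_3\to(c_1-c_2)_+$ and $F_4\to|c_1-c_2|-\frac12<0$. This forces $x_4\to\infty$.

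*The condition $p>1$ is sharp.* Take $p=1$ and the fixed rule, and let $y^j$ be the exact zero of $\Phi_j$. Suppose that a subsequence converges. By (3), its limit is a solution. The first two equations are symmetric, so we may assume that $y_1^j\ge0.7$ and $y^j_2\le0.3$ along this subsequence.

Put $t=t_j$ and $b_i=F_i(y^j)+tu_i$ for $i=1,2$. Then $b_i\to0$, and $\phi_t(0.7,b_1)\le0\le\phi_t(0.3,b_2)$ by monotonicity. By (2), for large $j$,

$$t(u_2-u_1)=b_2-b_1\ge e_t(2/3)-e_t(1/3)=\frac t\pi\big(\ln2+o(1)\big).$$

Therefore $\|y^j\|\to\infty$ on the open set of directions with $|u_1-u_2|<(\ln2)/\pi$. So Theorem 10 is false for $p=1$, even for affine $F$.

**Problem 2.** Let $F(x)=(0,\ x_1-1)^T$. This is a solvable $P_0$ problem. For small $q$, however, $S(q)\ne\emptyset$ requires $q_1=0$. By Theorem 12, the outer iterates of the basic version tend to infinity with probability one under both rules. Solvability alone is thus not sufficient for their convergence.

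## 6. Final Remarks

A random shift on a coarser scale than the smoothing parameter makes the smoothing Newton method track the exact solutions of the shifted problems. Under Assumption 8, this gives exact almost sure criteria in place of boundedness of the solution set. With a locally Lipschitz derivative and independent shifts, one nonsingular generalized Jacobian at one solution suffices for global and superlinear convergence with probability one.

The results have several limitations. When $S$ is unbounded, Theorem 12 concerns only the outer iterates. No bound on the number of inner iterations is claimed, and the probability of a favorable shift in Theorem 18(i) may be small. The exponent condition is sharp for $C^\infty$ functions, but we do not know whether $p>n$ is necessary for $C^1$ functions. The numerical performance of the method has not been tested.
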